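# Minimax estimation of the derivatives of a regression function from biased data when the weight and the noise law are unknown

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study univariate regression with independent additive noise under biased sampling, when the weight function, the noise density and the design density are all unknown. On a known interval of responses, the observed density is bounded above and away from zero, and the weight has the form $a(x)b(y)e^{\pi(x,y)}$. Here $a$ and $b$ need no smoothness, and $\pi$ is a polynomial in $y$ of bounded degree with Lipschitz coefficients. The log-density of the noise is Lipschitz and separated from an explicit family for which identification fails. We determine the minimax $\mathbb L^p$ risk, $1\le p<\infty$, over Hölder balls of order $s>1$. It is of order $n^{-s/(4s+1)}$ for the function modulo constants, and of order $n^{-\min\{(s-m)/(4s),\,(s-m+1/p)/(4s+1)\}}$ for the derivative of order $1\le m<s$. These rates are slower than the classical ones, and one wavelet estimator attains them without knowing $s$. We also bound the risk at each regression function, with a local lower bound for smooth noise.

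**AMS subject classifications:** 62G08, 62G20, 62C20.

**Keywords and phrases:** Biased data, unknown weight function, derivative estimation, minimax rates, wavelets.

## 1. Problem statement

Let $(U,V)$ have density $g$ on $[0,1]\times\mathbb R$, let $h$ be the density of $U$, and put $\varphi(x)=\mathbb E(V\mid U=x)$. In biased regression, the data are $n$ independent pairs $(X_i,Y_i)$ with density
$$f(x,y)=\frac{w(x,y)g(x,y)}{\mu},\qquad \mu=\mathbb E\,w(U,V).\tag{1.1}$$

Chaubey, Chesneau and Navarro (2017) estimate $\varphi^{(m)}$ by wavelets when the weight $w$ is known and bounded above and away from zero. For Hölder smoothness $s$ and known $h$, they obtain the rate $n^{-(s-m)/(2s+1)}$ of Stone (1982). For unknown $h$, they obtain a slower rate that depends on the smoothness of $h$. Cristóbal and Alcalá (2000), Wu (2000) and Chesneau and Shirazi (2014) also start from a given weight. Yet $w$ is often the least known part of the model, and we ask what it costs not to know it.

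If $w$ is arbitrary, (1.1) says nothing about $\varphi$, so some structure is needed. We suppose that $V=\varphi(U)+\varepsilon$, where $\varepsilon$ is centred, independent of $U$, and has an unknown density $e^{\ell}$. For responses in one known interval $J$, however short, we suppose that
$$w(x,y)=a(x)\,b(y)\,e^{\pi(x,y)},\tag{1.2}$$
where $\pi(x,\cdot)$ is a polynomial of degree at most $q$, and $a,b,\pi$ are unknown. Outside $J$ the weight is unrestricted and may vanish.

The case $q=0$ covers length bias, truncation at unknown points outside $J$, and sampling from unknown response strata at unknown positive rates. The case $q=1$ allows an exponential tilt whose strength varies with $x$. The case $q=2$ allows a Gaussian acceptance curve whose centre and width vary with $x$. The level of $\varphi$ can be traded against a shift of $\ell$, so the natural targets are its derivatives.

The closest earlier work is Zhang et al. (2016). For weights depending only on $y$, they give identifiability conditions for the additive noise model and propose estimators. We take from them the idea that independence of the noise can replace knowledge of the weight. Lewbel and Linton (2002) and Chen (2010) allow an unknown noise law when the bias is truncation at a known point. Under unknown response bias, Chen et al. (2014) estimate a linear index up to scale, and Kouridakis et al. (2026) treat truncated linear regression with standard Gaussian noise. In parametric selection models, singular information can slow estimation (Rotnitzky et al., 2000). Song (2026) obtains the minimax rate $n^{-1/3}$ for slopes in the Gaussian–probit model. We know of no published minimax rate for a nonparametric $\varphi$ when both the weight and the noise law are unknown.

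Our main result gives this rate. Under the assumptions of Subsection 3.1, which include $s>1$ and a nondegeneracy condition on the noise, it is $n^{-\gamma_m}$, where
$$\gamma_0=\frac{s}{4s+1},\qquad \gamma_m=\min\left\{\frac{s-m}{4s},\ \frac{s-m+1/p}{4s+1}\right\}\quad(1\le m<s).\tag{1.3}$$
A second result locates the difficulty. The excess over Stone's rate is governed by the distance from $\varphi^2$ to the span of $1$ and $\varphi$, and it disappears when the oscillation of $\varphi$ is bounded below. A third result is that (1.3) is attained adaptively, with no logarithmic loss. No smoothness of $h$, $a$ or $b$ is used.

Section 2 introduces the wavelet basis and an interpolation inequality. Section 3 presents the estimators and the theorems. Section 4 contains the proofs.

## 2. Preliminaries

We write $\|\cdot\|_p$ for the norm of $\mathbb L^p([0,1])$, and $\|Z\|_{(t)}=(\mathbb E|Z|^t)^{1/t}$ for a random vector $Z$.

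### 2.1. Wavelet basis and Hölder balls

Fix an integer $s_0\ge2$. We use the interval basis of Cohen, Daubechies and Vial (1993), with elements of class $\mathcal C^{s_0}$ and wavelets having $s_0$ vanishing moments. We denote it by $(\psi_{j,k})$, the lowest level consisting of the scaling functions. Level $j$ has $O(2^j)$ elements. Their supports have length $O(2^{-j})$ and bounded overlap, and
$$\|\psi_{j,k}^{(l)}\|_\infty\le C2^{j(l+1/2)},\qquad 0\le l\le s_0.\tag{2.1}$$

Let $1<s\le s_0$, and let $r$ be the largest integer smaller than $s$. The ball $H^s(R)$ consists of the functions $u$ such that
$$\sum_{l=0}^r\|u^{(l)}\|_\infty+\sup_{x\ne x'}\frac{|u^{(r)}(x)-u^{(r)}(x')|}{|x-x'|^{s-r}}\le R.$$
By Taylor's formula, such functions satisfy
$$\Big|\int u\,\psi_{j,k}\Big|\le CR\,2^{-j(s+1/2)}.\tag{2.2}$$

Put $D^0u=u-\int u$, and $D^mu=u^{(m)}$ for $m\ge1$. Define
$$|u|_{0,p}=\|D^0u\|_p,\qquad |u|_{m,p}=\sum_{l=1}^m\|u^{(l)}\|_p\quad(m\ge1).$$

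### 2.2. Distance from two-valued functions

For a bounded function $u$ on $[0,1]$, let
$$\kappa(u)=\min\{\|P(u)\|_2:\ P\text{ is a monic polynomial of degree }2\}.$$
This vanishes exactly when $u$ takes at most two values almost everywhere. Otherwise the minimizer is the second orthogonal polynomial of the distribution of $u$. In both cases we may take both roots of $P$ in $[\inf u,\sup u]$, and $P(u)$ is orthogonal to $1$ and $u$. Comparison with $(u-\int u)^2$ gives
$$\kappa(u)\le \operatorname{osc}(u)\,\|D^0u\|_2,\qquad \operatorname{osc}(u)=\sup u-\inf u.\tag{2.3}$$

The exponents (1.3) come from the following inequalities.

**Lemma 2.1.** *Let $\varphi\in H^s(R)$ and $A=\operatorname{osc}(\varphi)$.*

*(i) We have $A^{2+1/(2s)}\le C\kappa(\varphi)$. In particular, $A^{5/2}\le C\kappa(\varphi)$.*

*(ii) For $0\le m<s$ and $1\le p<\infty$, we have $|\varphi|_{m,p}\le C\kappa(\varphi)^{2\gamma_m}$.*

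## 3. Results

### 3.1. Assumptions

Fix a compact interval $J$, an integer $q\ge0$ and positive constants $L,R,\delta$. Let $\mathcal E$ be the set of functions on $J$ that are either a polynomial of degree at most $q+2$, or the sum of a polynomial of degree at most $q+1$ and a term $ce^{\lambda y}$. Equivalently, $k\in\mathcal E$ if $uk'+vk''$ is a polynomial of degree at most $q$ for some $(u,v)\ne(0,0)$.

Let $\mathcal M_s$ be the class of models (1.1) with $g(x,y)=h(x)e^{\ell(y-\varphi(x))}$ that satisfy the following conditions.

- **(A1)** On $[0,1]\times J$, the weight has the form (1.2). The functions $a,b$ are measurable, and the coefficients of $\pi(x,\cdot)$ are $L$-Lipschitz in $x$.
- **(A2)** On $[0,1]\times J$, we have $1/L\le f\le L$.
- **(A3)** The function $\ell$ is $L$-Lipschitz on $J+[-R,R]$. For each $\theta\in[-R,R]$, the function $\ell(\cdot-\theta)$ is at uniform distance at least $\delta$ from $\mathcal E$ on $J$.
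- **(A4)** $\varphi\in H^s(R)$.

The risk of an estimator $\tilde\varphi_m$ of $D^m\varphi$ is
$$\mathcal R_m(\tilde\varphi_m)=\big(\mathbb E\|\tilde\varphi_m-D^m\varphi\|_p^p\big)^{1/p}.$$

**Remark 3.1.** The set $\mathcal E$ is uniformly closed. Indeed, one can normalize $(u,v)$ to the unit circle and pass to a distributional limit along a subsequence. Hence (A3) holds, for some $L$ and $\delta$, for every real-analytic $\ell$ that is not of one of the two exceptional forms. Examples are the logistic and Student laws. It also holds for the Laplace law if $[-R,R]$ lies in the interior of $J$. For $q=0$, the exceptional analytic laws are the Gaussian and log-gamma laws, whose location families are exponential families (Ferguson, 1962).

**Remark 3.2.** For the exceptional forms, $\varphi'$ is not identified unless it vanishes. If $\ell$ is a polynomial of degree at most $q+2$, replace $(\ell,\varphi)$ by $(\ell/2,2\varphi)$. If $\ell$ has the second form with $\lambda\neq0$, keep $\ell$ and replace $e^{-\lambda\varphi}$ by $e^{-\lambda\varphi}+t$, where $t>0$. In both cases $\ell(y-\varphi(x))$ changes by a function of $y$ plus a polynomial in $y$ of degree at most $q$ with Lipschitz coefficients. A weight of the form (1.2) absorbs this change.

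### 3.2. An inversion formula

Call $T$ *admissible* if it is smooth, compactly supported in the interior of $J$, and orthogonal to all polynomials of degree at most $q$. For a vector $T$ of $d$ admissible functions, put
$$\Gamma(\theta)=\int_JT(y)\,\ell(y-\theta)\,dy,\qquad |\theta|\le R.$$
Then $\Gamma^{(l)}(\theta)=\int T^{(l)}(y)\ell(y-\theta)\,dy$. Thus every derivative of $\Gamma$ is bounded uniformly over the class, although $\ell$ is only Lipschitz.

For $u,v\in\mathbb R^d$, write $u\wedge v=(u_iv_k-u_kv_i)_{i<k}$. If $|e|=1$, then $|u\wedge e|$ is the distance from $u$ to the line $\mathbb Re$.

**Lemma 3.1.** *There exist $d$, $T$ and $c_0>0$, depending only on $(q,J,L,R,\delta)$, such that, under (A3),*
$$|\Gamma'(\theta)|\ge c_0,\qquad |\Gamma'(\theta)\wedge e|^2+|\Gamma''(\theta)\wedge e|^2\ge c_0^2\tag{3.1}$$
*for all $|\theta|\le R$ and all unit vectors $e$.*

We fix this $T$. Integrating $\log f(x,\cdot)$ against $T$ or $T'$ removes $h$, $a$ and $\pi$. What remains is
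$$F(x)=B_0+\Gamma(\varphi(x)),\qquad G(x)=B+\Gamma'(\varphi(x)),\tag{3.2}$$
where $B_0$ and $B$ are vectors determined by $b$. Since $F'=\varphi'\,(G-B)$, we obtain
$$F'\wedge(G-B)=0,\qquad \varphi'=\frac{\langle F',G-B\rangle}{|G-B|^2}.\tag{3.3}$$
If $\varphi$ is not constant, the first equation determines $B$, because (3.1) prevents $\Gamma\wedge e$ from being constant on an interval. The second equation then gives $\varphi'$. The whole effect of the unknown weight and noise is therefore carried by one finite-dimensional vector.

### 3.3. The estimators

Draw three independent Poisson variables of mean $n/4$, and take three disjoint subsamples of these sizes. If their sum exceeds $n$, return $0$. By convexity, averaging over this randomization gives a nonrandomized estimator with no larger risk.

**Step 1: contrasts of a table of counts.** Divide $[0,1]$ into $M=\lceil\sqrt n/(\log n)^2\rceil$ equal intervals $I_i$. Divide $J$ into $K=\lceil\sqrt n\,\rceil$ equal intervals $J_k$. For a given subsample, let $n_{ik}$ be the number of points in $I_i\times J_k$. With $H(\nu)=\sum_{l=1}^\nu1/l$ and $H(0)=0$, define
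$$Z_T(x)=\sum_{k=1}^K\Big(\int_{J_k}T\Big)H(n_{ik}),\qquad x\in I_i.$$
Let $\tilde F^0$ and $\tilde F$ be $Z_T$ computed from the first and second subsamples. Let $\tilde G$ be $Z_{T'}$ computed from the third.

The ingredients of this step have precedents. Odds ratios remove separable weights (Liang and Qin, 2000). Harmonic numbers are used to estimate logarithms in entropy estimation (Grassberger, 2003). Brown et al. (2010) apply wavelets to transformed bin counts.

**Proposition 3.1.** *For each model in $\mathcal M_s$ and large $n$, there are vectors $B_0,B$ and a function $\tilde\varphi$ with the following properties. The vectors have norm at most $C_0=C_0(q,J,L,R,\delta)$. The function $\tilde\varphi$ takes values in the range of $\varphi$, and $\|\tilde\varphi-\varphi\|_\infty\le R/M$. Each of the errors*
$$\tilde F^0-B_0-\Gamma(\tilde\varphi),\qquad \tilde F-B_0-\Gamma(\tilde\varphi),\qquad \tilde G-B-\Gamma'(\tilde\varphi),$$
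*denoted by $\eta$, satisfies*
$$\Big\|\int z\,\eta\Big\|_{(t)}\le \frac{C_t\|z\|_2}{\sqrt n}\qquad\text{for all deterministic }z\in\mathbb L^2([0,1])\text{ and all }t\ge2.\tag{3.4}$$

From now on, $F$ and $G$ are defined by (3.2) with these vectors, which depend on $n$. The identities (3.3) are unaffected.

**Step 2: estimation of $B$.** Divide $[0,1]$ into $N=\lceil n^{1/3}\rceil$ equal blocks. Let $\mathsf F^0,\mathsf F,\mathsf G$ be the step functions formed by the block averages of $\tilde F^0,\tilde F,\tilde G$. A subscript $i$ denotes the value on block $i$. Define the step function $\mathsf S$ by
$$\mathsf S_1=0,\qquad \mathsf S_{i+1}=\mathsf S_i+(\mathsf F_{i+1}-\mathsf F_i)\wedge\frac{\mathsf G_i+\mathsf G_{i+1}}2.$$
By (3.3), $\mathsf S-\mathsf F\wedge B$ should be nearly constant.

Let $\mathcal V$ be the span of the functions $D^0u$ and $D^0(u^2)$, where $u$ runs over the $d$ coordinates of $\mathsf F^0$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$, applied coordinatewise. Set
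$$\hat B\in\operatorname*{argmin}_{|v|\le C_0}\|\Pi(\mathsf S-\mathsf F\wedge v)\|_2,$$
choosing the minimizer of least norm. This is an instrumental variable estimator. The squares are included because the curvature of $\Gamma\circ\varphi$ can be much smaller than the error of $\mathsf F^0$.

Define, with $1/0=\infty$,
$$\Delta_n(\varphi)=\min\Big\{1,\frac1{\sqrt n\,\kappa(\varphi)}\Big\}.$$

**Proposition 3.2.** *For large $n$, every model in $\mathcal M_s$ and every $t\ge2$, we have $\|\hat B-B\|_{(t)}\le C_t\,\Delta_n(\varphi)$.*

**Step 3: wavelet smoothing and inversion.** Let $\hat c_{j,k}=\int\tilde F\psi_{j,k}$. We consider two estimators of $F$:
$$\hat F=\sum_{2^j\le n^{1/(2s+1)}}\sum_k\hat c_{j,k}\psi_{j,k}\qquad\text{or}\qquad \hat F=\sum_{2^j\le n}\sum_k\hat c_{j,k}\mathbf 1_{\{|\hat c_{j,k}|>n^{-3/8}\}}\psi_{j,k}.$$
The first is linear. The second uses hard thresholding (Donoho et al., 1996), with a deliberately large threshold. Construct $\hat G$ from $\tilde G$ in the same way.

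Fix a smooth map $\Psi:\mathbb R^d\to\mathbb R^d$, bounded together with all its derivatives, such that $\Psi(v)=v/|v|^2$ for $|v|\ge c_0$. Put
$$\hat\varphi(x)=\int_0^x\big\langle\hat F'(u),\Psi(\hat G(u)-\hat B)\big\rangle\,du.\tag{3.5}$$
We write $\hat\varphi_{\rm lin}$ and $\hat\varphi_{\rm hard}$ for the two versions. The second does not depend on $s$, $m$ or $p$.

### 3.4. The risk at a given model

In all the following statements, $1<s\le s_0$, $0\le m<s$, $1\le p<\infty$, and $n$ is large.

**Theorem 3.1.** *There is a constant $C$ such that, for every model in $\mathcal M_s$,*
$$\mathcal R_m(D^m\hat\varphi_{\rm lin})\le C\Big(n^{-(s-m)/(2s+1)}+|\varphi|_{m,p}\,\Delta_n(\varphi)\Big).$$

The second term cannot be avoided. Call a model of $\mathcal M_s$ *regular* if $\varphi\in H^s(R/2)$, if $2/L\le f\le L/2$ on $[0,1]\times J$, if (A3) holds with $2\delta$, and if $\ell$ is $\mathcal C^3$ with $|\ell''|,|\ell'''|\le L$ on $J+[-R,R]$.

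**Theorem 3.2.** *There is a constant $c>0$ with the following property. For every regular model, there is a second model in $\mathcal M_s$, with regression function $(1+\rho)\varphi+\text{constant}$ for some $0<\rho\le1/2$, such that every estimator has risk at least*
$$c\,\|D^m\varphi\|_p\,\Delta_n(\varphi)$$
*at one of the two models.*

This matches the second term of Theorem 3.1 for $m=0$ and $m=1$. For $m\ge2$, it matches it when the loss is summed over the derivatives of orders $1,\dots,m$.

### 3.5. Minimax rates

**Theorem 3.3.** *Suppose that $L$ is large enough and $\delta$ small enough, in terms of $q$, $J$ and $R$. With $\gamma_m$ as in (1.3),*
$$c\,n^{-\gamma_m}\le\inf_{\tilde\varphi_m}\sup_{\mathcal M_s}\mathcal R_m(\tilde\varphi_m)\le C\,n^{-\gamma_m}.$$
*Both $D^m\hat\varphi_{\rm lin}$ and $D^m\hat\varphi_{\rm hard}$ attain the upper bound. The lower bound remains valid when $h\equiv1$ and $w$ depends only on $y$ and vanishes outside $J$.*

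For $m\ge1$, the rate has an elbow at $p=4s/(s-m)$, although the smoothness class is homogeneous. Below the elbow, small oscillations are least favourable. Above it, a single bump is. For $m=0$, a smoothed step is least favourable for every $p$. In all cases $\gamma_m<1/4$, however smooth $\varphi$ is.

**Corollary 3.1.** *Under the conditions of Theorem 3.3, fix $0<A_*\le R/4$. Over the models of $\mathcal M_s$ with $\operatorname{osc}(\varphi)\ge A_*$, the minimax rate is $n^{-(s-m)/(2s+1)}$, and $D^m\hat\varphi_{\rm lin}$ attains it.*

On this subclass we thus recover the rate that Chaubey, Chesneau and Navarro (2017) obtain with both $w$ and $h$ known.

**Remark 3.3.** Our results do not contain theirs, since they need no independent additive noise and consider general Besov balls. Our estimators use the constants $q,J,L,R,\delta$, and the lower bounds allow the weight to vanish outside $J$. We do not treat $s\le1$ or several covariates.

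## 4. Proofs

Constants $c,C>0$, and those implicit in $O(\cdot)$, may change from line to line. They depend only on $q,J,L,R,\delta,s,s_0,p$ and the moment order $t$. Terms $o(1)$ are uniform over $\mathcal M_s$. We write $A=\operatorname{osc}(\varphi)$ and $\kappa=\kappa(\varphi)$, both of which are bounded.

For the upper bounds, we may draw the three Poisson subsamples from an infinite sample, so that they are independent. Their total size exceeds $n$ with probability at most $e^{-cn}$. The actual estimator is then $0$, so this event has a negligible effect.

**Proof of Lemma 2.1.** Let $Q=(\varphi-\alpha)(\varphi-\beta)$ satisfy $\|Q\|_2=\kappa$. For an interval $I\subseteq[0,1]$, let $\omega_I$ be the oscillation of $\varphi$ on $I$. A Taylor polynomial of degree $r$ approximates $\varphi^{(l)}$ on $I$ within $C|I|^{s-l}$, for $0\le l\le r$. Markov's inequality for polynomials therefore gives
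$$\sup_I|\varphi^{(l)}|\le C\big(\omega_I|I|^{-l}+|I|^{s-l}\big),\qquad1\le l\le r.\tag{4.1}$$

Suppose that $\omega_I>0$ and $|\varphi'|\le\Lambda$ on $I$. The points of $\varphi(I)$ at distance at least $\omega_I/8$ from both $\alpha$ and $\beta$ have measure at least $\omega_I/2$. Their preimage in $I$ has measure at least $\omega_I/(2\Lambda)$. Hence
$$\int_IQ^2\ge c\,\omega_I^5/\Lambda.\tag{4.2}$$

*Proof of (i).* We may assume $A>0$. If $A<1$, apply (4.1) on intervals of length $A^{1/s}$ to get $\|\varphi'\|_\infty\le CA^{1-1/s}$. This bound is trivial if $A\ge1$. Now (4.2) on $[0,1]$ gives $\kappa^2\ge cA^{4+1/s}$.

*Proof of (ii).* The case $m=0$ follows from (i), as does the case $A\ge1$. Suppose that $m\ge1$ and $A<1$.

Call a closed dyadic interval $I$ active if $\omega_I\ge|I|^s$. Let $\mathcal I$ be the family of maximal active intervals. They have disjoint interiors, and $[0,1]$ is not one of them. On $I\in\mathcal I$, (4.1) gives $|\varphi'|\le C\omega_I/|I|$. Hence (4.2) yields
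$$\sum_{I\in\mathcal I}|I|^{4s+1}\le C\kappa^2.\tag{4.3}$$

The parent of $I\in\mathcal I$ is not active. Applying (4.1) to it gives $|\varphi^{(l)}|\le C|I|^{s-l}$ on $I$. If $x$ lies in no active interval, then (4.1) on dyadic intervals shrinking to $x$ gives $\varphi^{(l)}(x)=0$. Thus
$$\|\varphi^{(l)}\|_p^p\le C\sum_{I\in\mathcal I}|I|^{1+p(s-l)}.$$

If $p(s-l)\le4s$, then Hölder's inequality, $\sum|I|\le1$ and (4.3) bound this sum by $C\kappa^{2p(s-l)/(4s)}$. Otherwise the exponent exceeds $4s+1$, and (4.3) bounds the sum by $C\kappa^{2(1+p(s-l))/(4s+1)}$. In both cases $\|\varphi^{(l)}\|_p\le C\kappa^{2\gamma_l}$. Finally, $\gamma_l\ge\gamma_m$ for $1\le l\le m$. □

**Proof of Lemma 3.1.** Let $\mathcal K$ be the set of $L$-Lipschitz functions on $J$ that vanish at its left endpoint and are at distance at least $\delta$ from $\mathcal E$. It is compact for the uniform norm.

Take $k\in\mathcal K$ and a unit vector $(u,v)\in\mathbb R^2$. Some admissible scalar $T$ satisfies $\int(uT'+vT'')k\ne0$. Otherwise the distribution $-uk'+vk''$ would be a polynomial of degree at most $q$, and $k$ would belong to $\mathcal E$.

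This nonvanishing is an open condition on $(k,u,v)$. By compactness, finitely many admissible functions suffice. Up to an additive constant, $\ell(\cdot-\theta)$ belongs to $\mathcal K$. We obtain $T$ and $c_0$ such that
$$|u\Gamma'(\theta)+v\Gamma''(\theta)|\ge c_0\qquad\text{whenever }u^2+v^2=1.$$
The first bound in (3.1) is the case $v=0$. For the second, choose $(u,v)$ so that $u\Gamma'+v\Gamma''$ is orthogonal to $e$, and use the Cauchy–Schwarz inequality. □

**Proof of Proposition 3.1.** We treat $T$. The argument for $T'$, which is also admissible, is identical.

Absorb $\pi(0,y)$ into $b$. On $[0,1]\times J$ we then have
$$f(x,y)=\tilde a(x)\,b(y)\,e^{W(x,y)},\qquad \tilde a=ah/\mu,\qquad W(x,y)=\pi(x,y)+\ell(y-\varphi(x)),$$
and $W$ is $C$-Lipschitz. By (A2), the ratios $b(y)/b(y')$ are bounded. The counts $n_{ik}$ are independent Poisson variables with means $\lambda_{ik}\ge cn/(MK)\ge c(\log n)^2$.

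*Harmonic numbers.* Let $\nu$ be Poisson with mean $\lambda\ge1$, and let $\gamma_{\rm E}$ be Euler's constant. Since $H(\nu)=\int_0^1(1-(1-u)^\nu)u^{-1}du$,
$$\mathbb EH(\nu)=\int_0^\lambda\frac{1-e^{-u}}u\,du=\log\lambda+\gamma_{\rm E}+O(e^{-\lambda}).\tag{4.4}$$
On $\{\nu\ge\lambda/2\}$, we have $|H(\nu)-H(\lceil\lambda\rceil)|\le2|\nu-\lceil\lambda\rceil|/\lambda$. The complementary event has probability at most $e^{-\lambda/8}$, and on it the difference is at most $2+\log\lambda$. Since $\|\nu-\lambda\|_{(t)}\le C\sqrt\lambda$, it follows that
$$\|H(\nu)-\mathbb EH(\nu)\|_{(t)}\le C\lambda^{-1/2}.\tag{4.5}$$

*The mean.* Put $a_i=\int_{I_i}\tilde a$ and $b_k=\int_{J_k}b$. Let $\nu_i$ be the probability measure on $I_i$ with density $\tilde a/a_i$. For a random variable $Y$ with range of length $\omega$, Jensen's inequality and Hoeffding's lemma give $0\le\log\mathbb Ee^Y-\mathbb EY\le\omega^2/8$. Therefore, for every $y\in J_k$,
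$$\log\lambda_{ik}=\log(na_i/4)+\log b_k+\int W(x,y)\,\nu_i(dx)+O(K^{-1}+M^{-2}).$$

Multiply by $T(y)$, integrate over $J_k$ and sum over $k$. The first term and the polynomial $\pi$ disappear. Define
$$B_0=\sum_k\Big(\int_{J_k}T\Big)\log b_k,\qquad \tilde\varphi=\int\varphi\,d\nu_i\ \text{ on }I_i.$$
The vector $B_0$ is bounded because $\int T=0$ and the ratios $b_k/b_1$ are bounded above and below. By (4.4) and a second-order Taylor expansion of $\Gamma$, on $I_i$,
$$\mathbb EZ_T=B_0+\int\Gamma(\varphi)\,d\nu_i+O(n^{-1/2})=B_0+\Gamma(\tilde\varphi)+O(n^{-1/2}).$$

*The fluctuation.* For independent centred variables $U_i$ and $t\ge2$, the inequality of Rosenthal (1970) implies $\|\sum U_i\|_{(t)}^2\le C_t\sum\|U_i\|_{(t)}^2$. With (4.5), this gives
$$\Big\|\int z(Z_T-\mathbb EZ_T)\Big\|_{(t)}^2\le C\sum_i\Big(\int_{I_i}z\Big)^2\sum_k\Big|\int_{J_k}T\Big|^2\,\frac{MK}n\le\frac{C\|z\|_2^2}n.$$
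Together with the bound on the mean, this proves (3.4). □

**Proof of Proposition 3.2.** Since $|\hat B-B|\le2C_0$, we may assume that $\kappa\ge n^{-1/2}$.

Let $\theta$ be the step function of block averages of $\tilde\varphi$. Its values lie in the range of $\varphi$, and
$$\|\theta-\varphi\|_\infty\le C/N,\qquad|\theta_{i+1}-\theta_i|\le C/N.$$
The block averages of $\Gamma(\tilde\varphi)$ and $\Gamma'(\tilde\varphi)$ differ from $\Gamma(\theta)$ and $\Gamma'(\theta)$ by $O(N^{-2})=O(n^{-1/2})$. Hence
$$\mathsf F^0=B_0+\Gamma(\theta)+\eta^0,\qquad\mathsf F=B_0+\Gamma(\theta)+\eta,\qquad\mathsf G=B+\Gamma'(\theta)+\eta',$$
where the step functions $\eta^0,\eta,\eta'$ are independent and satisfy (3.4).

Taking $z$ to be $N$ times the indicator of a block shows that each of their values has $\|\cdot\|_{(t)}$-norm at most $C\sqrt{N/n}\le C/N$. Consequently, for every $t$,
$$\big\|\,\|\eta^0\|_4\big\|_{(t)}+\big\|\,\|\eta'\|_2\big\|_{(t)}\le C/N.\tag{4.6}$$

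Put $\mathsf E=\mathsf S-(\mathsf F-\mathsf F_1)\wedge B$. The projection $\Pi$ annihilates constants, so the definition of $\hat B$ gives $\|\Pi(\mathsf F\wedge(\hat B-B))\|_2\le2\|\Pi\mathsf E\|_2$. Thus
$$\|\Pi(\Gamma(\theta)\wedge(\hat B-B))\|_2\le2\|\Pi\mathsf E\|_2+C\|\Pi\eta\|_2.\tag{4.7}$$

*Upper bound for the right side of (4.7).* Let $z$ be a deterministic step function on the blocks, with $\int z=0$ and $\|z\|_2=1$. Put $\chi_k=N^{-1}\sum_{i>k}z_i$. Then $|\chi_k|\le1$ and $\chi_0=\chi_N=0$. With $\bar G_k=(\mathsf G_k+\mathsf G_{k+1})/2-B$,
$$\int z\,\mathsf E=\sum_{k=1}^{N-1}\chi_k(\mathsf F_{k+1}-\mathsf F_k)\wedge\bar G_k=E_1+E_2+E_3,$$
where
$$E_1=\sum_k\chi_k\big(\Gamma(\theta_{k+1})-\Gamma(\theta_k)\big)\wedge\frac{\Gamma'(\theta_k)+\Gamma'(\theta_{k+1})}2,$$
$$E_2=\sum_k\chi_k\big(\Gamma(\theta_{k+1})-\Gamma(\theta_k)\big)\wedge\frac{\eta'_k+\eta'_{k+1}}2,\qquad E_3=\sum_k\chi_k(\eta_{k+1}-\eta_k)\wedge\bar G_k.$$

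By the trapezoidal rule,
$$\Gamma(\theta_{k+1})-\Gamma(\theta_k)=(\theta_{k+1}-\theta_k)\frac{\Gamma'(\theta_k)+\Gamma'(\theta_{k+1})}2+O(N^{-3}).$$
Hence $E_1=O(N^{-2})$. Next, $E_2=\int u\wedge\eta'$ for a bounded deterministic step function $u$. So (3.4) gives $\|E_2\|_{(t)}\le Cn^{-1/2}$.

For $E_3$, put $\bar G_0=\bar G_1$ and $\bar G_N=\bar G_{N-1}$. Summation by parts gives $E_3=\int\eta\wedge v$, where
$$v_k=z_k\bar G_{k-1}+N\chi_k(\bar G_{k-1}-\bar G_k).$$
Since $\|\eta'\|_\infty\le\sqrt N\|\eta'\|_2$, we have $\|v\|_2\le C(1+N\|\eta'\|_2)$. This has bounded moments by (4.6). Moreover, $v$ is independent of $\eta$. Applying (3.4) conditionally on $v$ gives $\|E_3\|_{(t)}\le Cn^{-1/2}$.

The space $\mathcal V$ has dimension at most $2d$ and is independent of $(\eta,\eta')$. Condition on it, and apply these bounds and (3.4) to an orthonormal basis. We obtain
$$\big\|\,\|\Pi\mathsf E\|_2+\|\Pi\eta\|_2\big\|_{(t)}\le Cn^{-1/2}.\tag{4.8}$$

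*Lower bound for the left side of (4.7).* Let $\epsilon_n=n^{-8/25}$ and $\mathcal A=\{\|\eta^0\|_4\le\epsilon_n\}$. By (4.6), $\mathbb P(\mathcal A^c)$ decreases faster than any power of $n$. Lemma 2.1(i) gives $\kappa/A\ge c\kappa^{3/5}\ge cn^{-3/10}$. Therefore
$$\frac{A(\epsilon_n+N^{-1})+\epsilon_n^2}{\kappa}=o(1).\tag{4.9}$$
We claim that, on $\mathcal A$ and for large $n$,
$$\|\Pi(\Gamma(\theta)\wedge e)\|_2\ge c\kappa\qquad\text{for all unit vectors }e.\tag{4.10}$$

Let $\theta_*=\min\varphi$. By (3.1), some coordinate $\Xi$ of $\Gamma\wedge e$ satisfies $|\Xi'(\theta_*)|+|\Xi''(\theta_*)|\ge c$. Put $\xi=D^0(\Xi(\theta))$. It suffices to prove $\|\Pi\xi\|_2\ge c\kappa$. We distinguish two cases, according to a small constant $A_0$ fixed in the first.

*Case $A\le A_0$.* Choose a coordinate $\Gamma_*$ of $\Gamma$ with $|\Gamma_*'(\theta_*)|\ge c$. For $A_0$ small, $|\Gamma_*'|\ge c/2$ on the range of $\varphi$. On this range we can write $\Xi=\Upsilon\circ\Gamma_*$, where $\Upsilon$ has three bounded derivatives. The chain rule gives $|\Upsilon'|+|\Upsilon''|\ge c$ at $\Gamma_*(\theta_*)$. After reducing $A_0$, one of $\Upsilon'$ and $\Upsilon''$ has constant sign and modulus at least $c$ on the whole domain of $\Upsilon$.

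Put $u=\Gamma_*(\theta)$, $\sigma=\|D^0u\|_2$ and $\kappa_*=\kappa(u)=\|P(u)\|_2$, where $P$ has roots $\alpha,\beta$ in $[\inf u,\sup u]$. Since $|\Gamma_*'|\ge c$, we have $\kappa_*\ge c\kappa(\theta)$. Also $\kappa(\theta)\ge\kappa-2A\|\theta-\varphi\|_\infty$. By (4.9) and (2.3),
$$\kappa_*\ge c\kappa,\qquad\sigma\ge c\kappa_*/A.$$

The functions $z_1=D^0u/\sigma$ and $z_2=P(u)/\kappa_*$ are centred and orthonormal. Let $\hat u=u+\eta^0_*$, where $\eta^0_*$ is the corresponding coordinate of $\eta^0$. Up to an additive constant, $\hat u$ is a coordinate of $\mathsf F^0$. Hence $\mathcal V$ contains $D^0\hat u/\sigma$ and $D^0(P(\hat u))/\kappa_*$.

These two functions lie within $\epsilon_n/\sigma$ of $z_1$ and within $C(A\epsilon_n+\epsilon_n^2)/\kappa_*$ of $z_2$, respectively. Both distances are $o(1)$ by (4.9). Thus
$$\rho:=\max\{|\langle z_1,\xi\rangle|,|\langle z_2,\xi\rangle|\}\le(1+o(1))\|\Pi\xi\|_2+o(1)\|\xi\|_2.\tag{4.11}$$

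Newton's interpolation formula reads
$$\Upsilon(u)=(\text{an affine function of }u)+P(u)\,\Upsilon[\alpha,\beta,u],$$
where the divided difference is a value of $\Upsilon''/2$. It follows that $\|\xi\|_2\le|\langle z_1,\xi\rangle|+C\kappa_*$.

If $|\Upsilon''|\ge c$, then
$$|\langle z_2,\xi\rangle|=\kappa_*^{-1}\Big|\int P(u)^2\,\Upsilon[\alpha,\beta,u]\Big|\ge c\kappa_*.$$
If $|\Upsilon'|\ge c$, the covariance of $u$ and $\Upsilon(u)$ has modulus at least $c\sigma^2$. Then $|\langle z_1,\xi\rangle|\ge c\sigma\ge c\kappa_*$.

In either case $\rho\ge c\kappa_*$, and hence $\|\xi\|_2\le C\rho$. Now (4.11) gives $\|\Pi\xi\|_2\ge\rho/2\ge c\kappa$ for large $n$.

*Case $A>A_0$.* Taylor's formula at $\theta_*$ shows that $\Xi$ has oscillation at least $cA_1^2$ on $[\theta_*,\theta_*+A_1]$, for a sufficiently small constant $A_1\le A_0$. The function $\Xi\circ\varphi$ is therefore $C$-Lipschitz with oscillation at least $c$. This implies $\|\xi\|_2\ge c-C/N$.

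Since $\Xi$ is a linear combination of coordinates of $\Gamma$ with bounded coefficients, $\xi$ lies within $C\epsilon_n$ of $\mathcal V$. Hence $\|\Pi\xi\|_2\ge c\ge c'\kappa$ for large $n$. This proves (4.10).

Combining (4.7), (4.8) and (4.10), we get
$$\|\hat B-B\|_{(t)}\le\frac C{\sqrt n\,\kappa}+2C_0\,\mathbb P(\mathcal A^c)^{1/t}\le\frac C{\sqrt n\,\kappa}.\qquad\square$$

The next lemma serves for both estimators.

**Lemma 4.1.** *Let $0<\zeta\le1$. Suppose that, for all $t\ge2$ and $0\le l\le r$,*
$$\sup_x\Big(\|(\hat F-F)^{(l)}(x)\|_{(t)}+\|(\hat G-G)^{(l)}(x)\|_{(t)}\Big)\le C_t\zeta^{s-l}.\tag{4.12}$$
*Then the estimator (3.5) satisfies $\mathcal R_m(D^m\hat\varphi)\le C\big(\zeta^{s-m}+|\varphi|_{m,p}\Delta_n(\varphi)\big)$.*

**Proof.** For $v\in\mathbb R^d$, put $\varphi_v(x)=\int_0^x\langle F',\Psi(G-v)\rangle$. We bound $\varphi_v-\varphi$ and $\hat\varphi-\varphi_v$ for all $v$ simultaneously, and then take $v=\hat B$.

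*Upper bound for $\varphi_v-\varphi$.* By (3.1), $\langle\Gamma',\Psi(\Gamma')\rangle=1$. Hence $\varphi_v-\varphi=\Lambda_v\circ\varphi+\text{constant}$, where
$$\Lambda_v'(\theta)=\big\langle\Gamma'(\theta),\Psi(\Gamma'(\theta)+B-v)-\Psi(\Gamma'(\theta))\big\rangle.$$
The derivatives of $\Lambda_v$ of orders $1,\dots,r$ are bounded by $C|v-B|$.

For $m\ge1$, each term in the chain rule for $(\Lambda_v\circ\varphi)^{(m)}$ contains one of these derivatives and at least one factor $\varphi^{(l)}$ with $1\le l\le m$. The remaining factors are bounded. For $m=0$, compare $\Lambda_v\circ\varphi$ with the constant $\Lambda_v(\int\varphi)$. In both cases,
$$\|D^m(\varphi_v-\varphi)\|_p\le C|v-B|\,|\varphi|_{m,p}.$$
Proposition 3.2 now gives the second term of the claimed bound.

*Upper bound for $\hat\varphi-\varphi_v$.* Let $m\ge1$. The function $\varphi_v^{(m)}$ is a polynomial of degree at most $m$ in the coordinates of $F',\dots,F^{(m)},G',\dots,G^{(m-1)}$. Its coefficients are bounded Lipschitz functions of $G-v$. For $v=\hat B$, the function $\hat\varphi^{(m)}$ is the same expression in $\hat F,\hat G$. Therefore
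$$|\hat\varphi^{(m)}-\varphi_{\hat B}^{(m)}|\le Ce(1+e)^m,\qquad e=\sum_{l\le m}\big(|(\hat F-F)^{(l)}|+|(\hat G-G)^{(l)}|\big).$$
By (4.12) and Fubini's theorem, this contributes at most $C\zeta^{s-m}$ to the risk.

For $m=0$ and $v=\hat B$, write
$$\hat\varphi'-\varphi_v'=\langle(\hat F-F)',\Psi(G-v)\rangle+\langle\hat F',\Psi(\hat G-v)-\Psi(G-v)\rangle.$$
Integrating the first term by parts gives
$$|\hat\varphi(x)-\varphi_v(x)|\le C\big(|\hat F-F|(0)+|\hat F-F|(x)+\|\hat F-F\|_1+\|\hat F'\|_2\|\hat G-G\|_2\big).$$
By (4.12), $\|\hat F'\|_2$ has bounded moments. The right side therefore has $\|\cdot\|_{(t)}$-norm at most $C\zeta^s$. Centring multiplies an $\mathbb L^p$ norm by at most $2$, which completes the proof. □

**Proof of Theorem 3.1.** We verify (4.12) for $F$; the argument for $G$ is the same.

Since $\Gamma$ has bounded derivatives and $s>1$, we have $F\in H^s(C)$. Its coefficients $c_{j,k}=\int F\psi_{j,k}$ satisfy (2.2), so its wavelet series can be differentiated termwise $r$ times. By Proposition 3.1 and $\|\psi_{j,k}\|_1\le C2^{-j/2}$,
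$$\|\hat c_{j,k}-c_{j,k}\|_{(t)}\le C\big(n^{-1/2}+2^{-j/2}M^{-1}\big).\tag{4.13}$$

Let $\zeta=n^{-1/(2s+1)}$. By (2.1) and the bounded overlap of the supports,
$$\|(\hat F-F)^{(l)}(x)\|_{(t)}\le C\sum_{2^j\le1/\zeta}\Big(\frac{2^{j(l+1/2)}}{\sqrt n}+\frac{2^{jl}}M\Big)+C\sum_{2^j>1/\zeta}2^{-j(s-l)}\le C\zeta^{s-l}.$$
Here we used $n^{-1/2}=\zeta^{s+1/2}$ and $(\log n)/M=o(\zeta^s)$. Lemma 4.1 completes the proof. □

For the lower bounds, we use the following forms of the lemmas of Le Cam and Assouad (Tsybakov, 2009, Chapter 2). Call two models *close* if the Kullback–Leibler divergence from the density of one to that of the other is at most $1/(2n)$.

**Lemma 4.2.** *(i) If two close models have targets at $\mathbb L^p$ distance $\epsilon$, then every estimator has risk at least $c\epsilon$ at one of them.*

*(ii) Consider models indexed by $\{0,1\}^k$, with neighbouring models close. Suppose that there are $k$ disjoint intervals such that, on the $i$th interval, the target depends only on the $i$th index and changes with it by $\epsilon$ in $\mathbb L^1$. Then every estimator has maximal risk at least $ck\epsilon$.*

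If $f_*=fe^\Theta/\int fe^\Theta$ with $|\Theta|\le C$, then
$$\mathrm{KL}(f,f_*)=\log\int fe^\Theta-\int f\Theta\le\int f(e^\Theta-1-\Theta)\le C\int f\Theta^2.\tag{4.14}$$

**Proof of Theorem 3.2.** Let $Q=(\varphi-\alpha)(\varphi-\beta)$ satisfy $\|Q\|_2=\kappa$, with $\alpha,\beta$ in the range of $\varphi$. Put $\theta_*=(\alpha+\beta)/2$ and $u=\varphi-\theta_*$. Then $|u|\le A$ and $u^2=Q+(\beta-\alpha)^2/4$.

Let $\rho=c_1\Delta_n(\varphi)$, where $c_1\le1/2$ is a small constant. Define
$$\varphi_*=\theta_*+(1+\rho)u,\qquad \ell_*=\frac{\ell}{1+\rho}\quad\text{on }J+[-R,R].$$
Regularity gives $\varphi_*\in H^s(R)$. Since $\mathcal E$ is a cone, $\ell_*$ satisfies (A3).

Fix $y\in J$ and put $k(v)=\ell(y-\theta_*-v)$. Then
$$\begin{aligned}\ell_*(y-\varphi_*)-\ell(y-\varphi)&=-\frac{\rho\,k(0)}{1+\rho}+\int_0^u\big(k'((1+\rho)v)-k'(v)\big)\,dv\\&=-\frac{\rho\,k(0)}{1+\rho}+\frac\rho2k''(0)u^2+O(\rho|u|^3).\end{aligned}$$
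Substitute the expression for $u^2$, and use $A^3\le C\kappa$ from Lemma 2.1(i). We obtain
$$\ell_*(y-\varphi_*(x))-\ell(y-\varphi(x))=b_1(y)+\Theta(x,y),\qquad|\Theta(x,y)|\le C\rho\big(|Q(x)|+\kappa\big),$$
for a function $b_1$ of $y$ alone.

Set $\Theta=0$ for $y\notin J$, and let $f_*=fe^\Theta/\int fe^\Theta$. After adding a constant to $\ell_*$, extend it to the logarithm of a positive density with mean zero. Put
$$g_*(x,y)=h(x)e^{\ell_*(y-\varphi_*(x))},\qquad w_*=f_*/g_*.$$
On $[0,1]\times J$, the weight $w_*$ is proportional to $a\,b\,e^{-b_1}e^\pi$, so (A1) holds. Since $|\Theta|\le Cc_1$, (A2) holds for small $c_1$. The new model thus belongs to $\mathcal M_s$.

By (4.14), $\mathrm{KL}(f,f_*)\le C\rho^2\kappa^2\le Cc_1^2/n$. The two models are therefore close for small $c_1$. Their targets are at distance $\rho\|D^m\varphi\|_p$, and Lemma 4.2(i) applies. □

**Proof of Theorem 3.3.** *Upper bound for the linear estimator.* Since $2\gamma_m\le1$, we have $\Delta_n(\varphi)\le(\sqrt n\,\kappa)^{-2\gamma_m}$ whenever $\kappa>0$. Lemma 2.1(ii), which also covers $\kappa=0$, gives
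$$|\varphi|_{m,p}\,\Delta_n(\varphi)\le Cn^{-\gamma_m}.\tag{4.15}$$
Moreover, $(s-m)/(2s+1)\ge(s-m)/(4s)\ge\gamma_m$. The bound follows from Theorem 3.1.

*Upper bound for the thresholded estimator.* Let $\lambda=n^{-3/8}$ and $\zeta=\lambda^{2/(2s+1)}$. Consider the event that $|\hat c_{j,k}-c_{j,k}|\le\lambda/2$ for all the $O(n)$ estimated coefficients. By (4.13) and Markov's inequality, its complement has probability decreasing faster than any power of $n$.

On this event, each thresholded coefficient has error at most $2\min\{|c_{j,k}|,\lambda\}$. Hence, for $l\le r$,
$$\|(\hat F-F)^{(l)}\|_\infty\le C\sum_j2^{j(l+1/2)}\min\{2^{-j(s+1/2)},\lambda\}+Cn^{-(s-l)}\le C\zeta^{s-l}.$$
By (2.1) and (4.13), we always have $\|(\hat F-F)^{(l)}(x)\|_{(2t)}\le Cn^{s_0+1}$. The complementary event is therefore negligible by the Cauchy–Schwarz inequality. The same holds for $\hat G$, so (4.12) is satisfied.

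Finally, $s>1$ implies
$$\zeta^{s-m}=n^{-3(s-m)/(8s+4)}\le n^{-(s-m)/(4s)}\le n^{-\gamma_m}.$$
Lemma 4.1 and (4.15) give the upper bound.

*Lower bound.* Take $h\equiv1$, $w(x,y)=\mathbf 1_J(y)$ and logistic noise. By Remark 3.1, for $L$ large and $\delta$ small, this model belongs to $\mathcal M_s$ for all $\varphi\in H^s(R)$. It is regular for all $\varphi\in H^s(R/2)$. The second model constructed in the proof of Theorem 3.2 then also has $h\equiv1$, and its weight is a function of $y$ vanishing outside $J$.

By that theorem, it suffices to find $\varphi\in H^s(R/2)$ with
$$\kappa(\varphi)\le Cn^{-1/2},\qquad\|D^m\varphi\|_p\ge cn^{-\gamma_m}.$$
The following functions belong to $H^s(R/2)$ for a small constant $c_2$.

1. Let $\zeta=n^{-1/(4s)}$ and $\varphi(x)=c_2\zeta^s\sin(x/\zeta)$. Then $\kappa\le\|\varphi^2\|_2\le Cn^{-1/2}$, and $\|\varphi^{(m)}\|_p\ge c\zeta^{s-m}$ for $m\ge1$.

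2. Let $\zeta=n^{-1/(4s+1)}$ and $\varphi(x)=c_2\zeta^s\Phi(x/\zeta)$, where $\Phi\ne0$ is smooth, compactly supported in $(0,1)$, and has integral zero. Then $\kappa\le\|\varphi^2\|_2\le C\zeta^{2s+1/2}=Cn^{-1/2}$, and $\|\varphi^{(m)}\|_p\ge c\zeta^{s-m+1/p}$ for $m\ge1$.

3. Let $\zeta=n^{-1/(4s+1)}$ and $\varphi(x)=c_2\zeta^s\Sigma((x-1/2)/\zeta)$, where $\Sigma$ is smooth, odd and equal to $1$ on $[1,\infty)$. Then $\kappa\le\|\varphi^2-c_2^2\zeta^{2s}\|_2\le C\zeta^{2s+1/2}=Cn^{-1/2}$, and $\|D^0\varphi\|_p\ge c\zeta^s$.

The first two examples give the two terms of $\gamma_m$ for $m\ge1$. The third gives $\gamma_0$. □

**Proof of Corollary 3.1.** If $A\ge A_*$, Lemma 2.1(i) gives $\Delta_n(\varphi)\le CA_*^{-5/2}n^{-1/2}$. The upper bound follows from Theorem 3.1.

For the lower bound, keep the design, weight, noise and function $\Phi$ of the preceding proof. Let $k=\lceil n^{1/(2s+1)}\rceil$ and
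$$\varphi_\omega(x)=\frac{Rx}4+c_2k^{-s}\sum_{i=0}^{k-1}\omega_i\,\Phi(kx-i),\qquad\omega\in\{0,1\}^k.$$
For small $c_2$, these functions belong to $H^s(R)$. They have oscillation at least $R/4$, and they all have the same integral.

Since $\ell$ is Lipschitz, (4.14) bounds the divergence between neighbouring models by $Cc_2^2k^{-2s-1}$. These models are therefore close for small $c_2$. Changing $\omega_i$ changes $D^m\varphi_\omega$ only on $(i/k,(i+1)/k)$, by $ck^{m-s-1}$ in $\mathbb L^1$. Lemma 4.2(ii) gives the lower bound $ck^{m-s}\ge c'n^{-(s-m)/(2s+1)}$. □
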